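\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{mainthm}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\mathcal E}
\newcommand{\Mx}{\mathcal M}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Gd}{\mathcal G}
\newcommand{\bF}{\mathbf F}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

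\title{Spread Sets Suffice: Bilinear singular integrals below $L^1$ in every dimension, under a necessary and sufficient range condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which pairs of linear maps $A,B:\R^n\to\R^d$, not both zero, give bilinear singular integrals $\int f(u+Av)g(u+Bv)K(v)\dd v$ that are bounded into $L^r$ with $r<1$. Here $K$ is any kernel whose Fourier transform is a Mikhlin multiplier of order $4n+3$. If the range of $A$ lies in that of $B-A$, the operator maps $L^p\times L^q$ to $L^r$ whenever $1<p,q<\infty$ and $1/r=1/p+1/q>1/2$. Otherwise no such bound holds with $r<1$, even for a Gaussian kernel. When $n=d$ and $B-A$ is the identity, the bounds are locally uniform in $A$. If moreover $A$ and $B$ are invertible, we prove sparse bounds for all exponents $p_i>1$ with $\sum1/p_i<2$, which is optimal up to the boundary. The recent theorem on the bilinear Hilbert transform for $r>1/2$ concerns $n=d=1$ and $K(v)=1/v$. Our proof uses no wave packets. It telescopes a Gaussian relative entropy across scales, after splitting the supports of $f$ and $g$ into pieces that contain no dense rectangles.
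\end{abstract}

\section{Introduction}

Let $f,g$ be probability densities on $\R^d$, let $K$ be a Gaussian density, and let $t\in[0,1]$. To analyze a kinetic Langevin sampler, Bou-Rabee \cite[Proposition~3.1]{BR26} bounded the relative entropy of the velocity during a free flight by the sum of its values at the two ends. The dual form of that inequality \cite[Lemma~3.2]{BR26} is
\begin{equation}\label{eq:BR}
\int\Big(\int f(u-tv)\,g(u+(1-t)v)\,K(v)\dd v\Big)^{1/2}\dd u\le1 .
\end{equation}
Thus an average over flights of one length scale maps $L^1\times L^1$ to $L^{1/2}$. With a constant depending on $d$, such bounds go back to Kenig and Stein \cite{KS99} and Grafakos and Kalton \cite{GK01}.

We ask how much of \eqref{eq:BR} remains when $t$ is a matrix and $K$ is a singular kernel, so that all length scales contribute. We show that only the endpoint is lost, if the constant may depend on $d$. The results concern this inequality and not the sampler of \cite{BR26}.

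\subsection{The operators and the main result}

For linear maps $A,B:\R^n\to\R^d$, not both zero, put
\begin{equation}\label{eq:op}
\Pi_{A,B}(f,g)(u)=\int_{\R^n}f(u+Av)\,g(u+Bv)\,K(v)\dd v ,
\end{equation}
where the Fourier transform of $K$ satisfies the Mikhlin condition (A1) below. This family contains the Coifman--Meyer operators, the bilinear Hilbert transform and its two-dimensional versions, the twisted paraproduct, and the triangular Hilbert transform.

Theorem~\ref{thm:main} divides the family in two. If $\ran A\subset\ran(B-A)$, then
\begin{equation}\label{eq:Lr}
\|\Pi_{A,B}(f,g)\|_r\le C\|f\|_p\|g\|_q,\qquad 1/r=1/p+1/q,
\end{equation}
for all $1<p,q<\infty$ with $r<2$. In particular $r$ can be arbitrarily close to $1/2$. If the inclusion fails, then \eqref{eq:Lr} fails for every $r<1$ when $K$ is Gaussian.

The main case is $n=d$, $A=-T$ and $B=\Id-T$ for an arbitrary matrix $T$, as in \eqref{eq:BR}. There we prove a sparse bound with a constant that is locally uniform in $T$ (Theorem~\ref{thm:sparse}). When $T$ and $\Id-T$ are invertible we obtain the largest possible open range of sparse exponents (Theorem~\ref{thm:optimal}).

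\subsection{Ingredients of the proof}

The argument has four parts.

\emph{(a) An entropy inequality for triangular forms.} After one variable is added, the pairing of $\Pi_{A,B}(f,g)$ with a function $h$ is a superposition of traces of products of three integral operators. We bound these traces by increments of $\tr(M-\log(\Id+M))$, where $M$ is built from two of the operators. The increments telescope across scales (Proposition~\ref{prop:tele}). This is a discrete and localized form of the energy method of \cite{OAI26a,OAI26b}.

\emph{(b) Spread sets.} We apply (a) with Schatten norms of order $4$ for $f$ and $g$ and of order $2$ for $h$. Let $f$ be bounded by one and supported on a set of density $\rho$. The Hilbert--Schmidt norm of its operator can be of order $\rho^{1/2}$. If the set has density at most $\rho$ on every large combinatorial rectangle, the norm of order $4$ is $O(\rho)$. We call such sets spread.

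\emph{(c) Degree weights.} The rectangles in (b) cannot be taken very thin in the first variable, so a few rows of the kernel may be much heavier than the others. We divide each row by the square root of the running maximum of its mass, and move this factor to the kernel of $h$. The cost is logarithmic (Proposition~\ref{prop:tree}). This step is what allows $T$ to be singular.

\emph{(d) Removal of dense rectangles.} Passing from large scales to small ones, we remove from the supports of $f$ and $g$ every patch that comes from a dense rectangle. We do this for finitely many density and size thresholds. By the pigeonhole principle, every pair of points lies in a pair of patches whose joint density cannot be improved much (Proposition~\ref{prop:local}).

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}

Let $f,g,h$ be bounded by one, with $f$ and $g$ supported on subsets of a unit cube of measures $\delta_1$ and $\delta_2$. A pair of patches from (d) is an average of translates of a triangular form restricted to a product set. On this product set the kernels are spread, so (a), (b) and (c) bound the sum over all scales by the product of two positive majorants, one for each patch. Summed over patches, the majorants have integrals of order $\delta_1$ and $\delta_2$, up to logarithms. Markov's inequality gives the bound $(\delta_1\delta_2)^{1-\varepsilon}$ on half of the cube. Iteration on the other half gives the sparse bound, which implies \eqref{eq:Lr}.

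\subsection{The role of the range condition}

The inclusion $\ran A\subset\ran(B-A)$ reduces \eqref{eq:op} to the case $A=-T$, $B=\Id-T$. The kernel attached to $f$ is then a function of $x+Ty$, so its columns are translates of one another. A dense rectangle $X\times Y$ with $X$ large therefore accounts for a definite part of the support of $f$, however small $Y$ is. This limits the number of removals in (d), independently of the number of scales.

\subsection{Relation to the literature}

\emph{The bilinear Hilbert transform.} Lacey and Thiele \cite{LT97,LT99} proved \eqref{eq:Lr} for $n=d=1$, $K(v)=1/v$ and $r>2/3$. General kernels in that range are treated in \cite{GN01,MTT02}. The range $r>1/2$ for $K(v)=1/v$ was reached recently by Alves and Grafakos \cite{AG26}, in \cite{Full26}, and by Lie \cite{Lie26}. For uniformity in the slope see \cite{UW22,Unif26}. We claim no novelty for that kernel's Lebesgue bounds. Di Plinio \cite{DP26} showed that $2/3$ is the true limit for the class of \cite{MTT02}, whose symbols need not be constant along the singular line. Culiuc, Di Plinio and Ou \cite{CDO18} proved sparse bounds for that class when $\sum1/\min(p_i,2)<2$.

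\emph{Higher dimensions.} Demeter and Thiele \cite{DT10} classified the pairs of $2\times2$ matrices and proved bounds case by case. Their remaining case, the twisted paraproduct, was bounded by Kova\v c \cite{Kov12}, with an extension of the range due to Bernicot \cite{Ber12}. As far as we know, Theorem~\ref{thm:main} is the first result that reaches $r>1/2$ for all pairs $(A,B)$ for which this is possible, and the range in Theorem~\ref{thm:optimal} is new even for $d=1$.

\emph{Matrix energies.} The triangular Hilbert transform was bounded in \cite{OAI26a,OAI26b}. Three ideas from that work are used here: one energy for the two kernels that meet at a vertex, a trace inequality in terms of its second variations, and the cancellation obtained by integrating over a plane of centers. Changes of kernel are also estimated there through the gradient of the energy. A logarithmic energy is used in \cite{Tri26}. We prove all the versions that we need.

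\emph{Dense rectangles.} The passage from the absence of dense rectangles to a bound on four-cycles, and the decomposition into spread pieces, follow Kelley and Meka \cite{KM23} and Abboud, Fischer, Kelley, Lovett and Meka \cite{AFKLM24}. The closest earlier argument is \cite{AG26}, which removes subsets with large convolution energy at increasing thresholds and then uses wave packets. The $L^4$ norm of the Fourier transform plays a related part in \cite{Lie26}.

\subsection{Organization}

Section~\ref{sec:setting} states the results and introduces the local forms. Section~\ref{sec:entropy} contains (a), Section~\ref{sec:spread} contains (b) and (c), and Section~\ref{sec:local} contains (d). The theorems are proved in Section~\ref{sec:proof}, and Section~\ref{sec:discussion} lists what remains open.

\section{Setting and main results}\label{sec:setting}

\subsection{Notation and assumptions}

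We write $|\cdot|$ for the maximum norm of a vector and for Lebesgue measure. A cube $I$ has side $\ell(I)$, and $CI$ is its concentric dilate. The Hardy--Littlewood maximal operator is $\Mx$. For Schwartz functions $f,g$ and $(A,B)\ne(0,0)$, the precise meaning of \eqref{eq:op} is
\[
\Pi_{A,B}(f,g)(u)=(2\pi)^{-2d}\iint m(A^\top\xi+B^\top\eta)\hat f(\xi)\hat g(\eta)e^{i\langle u,\xi+\eta\rangle}\dd\xi\dd\eta ,
\]
where formally $m(\xi)=\int K(v)e^{i\langle\xi,v\rangle}\dd v$. Our assumptions are:
\begin{itemize}
\item[(A1)] $m\in C^{4n+3}(\R^n\setminus\{0\})$, and its derivatives of order $j\le4n+3$ are bounded by $|\xi|^{-j}$.
\item[(A2)] $\ran A\subset\ran(B-A)$.
\end{itemize}
A Gaussian kernel satisfies (A1) up to a constant factor. For $n=d$ we put $\Pi_T=\Pi_{-T,\Id-T}$.

Let $\langle f\rangle_{p,I}=|I|^{-1/p}\|f\one_I\|_p$. For $\vec p=(p_1,p_2,p_3)$ define
\[
\Mx_{\vec p}(f,g,h)(u)=\sup_{I\ni u}\ \langle f\rangle_{p_1,I}\langle g\rangle_{p_2,I}\langle h\rangle_{p_3,I}.
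\]
The \emph{sparse bound} with exponents $\vec p$ is the inequality
\begin{equation}\label{eq:sparse}
\Big|\int\Pi_T(f,g)\,h\Big|\le C\int\Mx_{\vec p}(f,g,h)
\end{equation}
for Schwartz $f,g$ and bounded, compactly supported $h$. This is the maximal function formulation of domination by sparse forms.

\subsection{Main results}

\begin{mainthm}[Bounds below $L^1$]\label{thm:main}
Let $A,B:\R^n\to\R^d$ be linear and not both zero.
\begin{enumerate}
\item Under (A1) and (A2), the bound \eqref{eq:Lr} holds for all $1<p,q<\infty$ with $r<2$, with $C=C(A,B,p,q)$.
\item If (A2) fails and $K$ is Gaussian, then \eqref{eq:Lr} fails for all $1\le p,q\le\infty$ with $r<1$.
\end{enumerate}
\end{mainthm}

\begin{mainthm}[Uniform sparse bound]\label{thm:sparse}
Assume (A1) with $n=d$, and let $T$ be any real $d\times d$ matrix. Then \eqref{eq:sparse} holds whenever
\[
2<p_3\le\infty\qquad\text{and}\qquad\max(1/p_1,1/p_2)+1/p_3<1 .
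\]
The constant depends only on $d$, $\vec p$ and an upper bound for $\|T\|$. Likewise, the constant of Theorem~\ref{thm:main}(i) for $\Pi_T$ depends only on $d,p,q$ and that bound.
\end{mainthm}

\begin{mainthm}[The optimal sparse range]\label{thm:optimal}
Assume (A1) with $n=d$, and let $T$ and $\Id-T$ be invertible. Then \eqref{eq:sparse} holds, with $C=C(T,\vec p)$, for all $p_i\in(1,\infty]$ with $\sum1/p_i<2$. Consequently $\Pi_T$ satisfies \eqref{eq:Lr} for all $1<p,q\le\infty$ with $r<\infty$. If $\sum1/p_i>2$ and $K$ is Gaussian, then \eqref{eq:sparse} fails.
\end{mainthm}

Until Section~\ref{sec:proof}, we take $n=d$ and all functions are real. Constants in $\lesssim$ depend on $d$, on a bound for $\|T\|$, and on the exponents.

\subsection{The triangular model}

Fix an odd integer $\Theta\ge1$. Dependence on $\Theta$ will always be displayed. Indices $i$ are taken modulo $3$. Let $\bF=(F_1,F_2,F_3)$ be bounded kernels, with $F_i=F_i(x_i,x_{i+1})$ and $x_i\in\R^d$. For a center $z=(z_1,z_2,z_3)\in\R^{3d}$ and a scale $\ell\in2^{\mathbb Z}$, the \emph{box measures} at $(z,\ell)$ are
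\[
\mu_i=\ell^{-d}\dd x\quad\text{on}\quad z_i+(\ell/\Theta)[-\tfrac12,\tfrac12)^d .
\]
For $1\le j\le d$ let $\chi_i(x_i)$ be the sign of the $j$th coordinate of $x_i-z_i$, and put
\[
\Lambda_j(z,\ell)=\int\prod_{i=1}^3\chi_i(x_i)F_i(x_i,x_{i+1})\dd\mu_1\dd\mu_2\dd\mu_3 .
\]
For a dyadic cube $R=R_1\times R_2\subset\R^{2d}$ of side $\ell$, let
\[
\lambda_R(\bF)=\sum_j\ell^{-d}\int_{(z_1,z_2)\in R,\ |z_1+z_2+z_3|\le\ell/2}|\Lambda_j(z,\ell)|\dd z .
\]

The \emph{lift} of three functions $f,g,h$ on $\R^d$ is
\begin{equation}\label{eq:lift}
F_1=f(-x_1-Tx_2),\qquad F_2=g(x_3+(\Id-T)x_2),\qquad F_3=h(Tx_3-(\Id-T)x_1).
\end{equation}
Put $u=Tx_3-(\Id-T)x_1$ and $v=x_1+x_2+x_3$. Then $F_1F_2F_3=f(u-Tv)g(u+(\Id-T)v)h(u)$, and $x\mapsto(u,v,x_2)$ preserves Lebesgue measure. For a lift, $\Lambda_j$ therefore depends on $z$ only through $u(z)$ and $v(z)$. For a dyadic cube $I\subset\R^d$ of side $\ell$ we set
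\[
\lambda_I(f,g,h)=\sum_j\ell^{-d}\int_I\int_{|v|\le\ell/2}|\Lambda_j(u,v,\ell)|\dd v\dd u .
\]
This is subadditive in each function. It involves only their values on $C_0I$, for any sufficiently large $C_0=C_0(\|T\|)$.

\begin{definition}\label{def:adm}
A triple $a\in[0,1]^3$ is \emph{admissible} if the following holds for some such $C_0$. Let $|f|\le\one_{E_1}$, $|g|\le\one_{E_2}$, $|h|\le\one_{E_3}$ and $\delta_i\in(0,1]$. Let $\mathcal S$ be a finite family of dyadic subcubes $I$ of a dyadic cube $I_0$, each with $|E_i\cap C_0I|\le\delta_i|C_0I|$ for $i=1,2,3$. Then
\[
\sum_{I\in\mathcal S}\lambda_I(f,g,h)\lesssim\Theta^2\,\delta_1^{a_1}\delta_2^{a_2}\delta_3^{a_3}\,|I_0| .
\]
\end{definition}

The property persists when $C_0$ is increased. Taking geometric means shows that the admissible triples form a convex set. Our main task is to show that it contains $(1-\varepsilon,1-\varepsilon,0)$.

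\section{An entropy inequality for triangular forms}\label{sec:entropy}

\subsection{Functionals}

For a positive trace class operator $M$ put
\[
\Ent(M)=\tr\big(M-\log(\Id+M)\big),\qquad P(M)=M(\Id+M)^{-1}.
\]
In finite dimensions, $\Ent(M)$ is twice the relative entropy of $\mathcal N(0,\Id+M)$ with respect to $\mathcal N(0,\Id)$. We use three standard facts. The functional $\Ent$ is convex, with derivative $\tr(P(M)\dot M)$. The map $P$ is operator monotone and operator concave. Finally, $0\le\Ent(M)\le\min(\tr M,\tr M^2)$.

For a \emph{level} $k\ge0$ let
\[
s_1(k)=s_2(k)=2^{1-k},\qquad s_3(k)=2(1+k)^24^{-k}.
\]
Then $s_i(0)=2$ and $\frac14\le s_i(k+1)/s_i(k)\le1$. Given finite measures $\mu=(\mu_1,\mu_2,\mu_3)$, regard $F_i$ as an operator from $L^2(\mu_{i+1})$ to $L^2(\mu_i)$. On $L^2(\mu_i)$ define
\[
M_i^+=s_i^{-2}F_iF_i^*,\qquad M_i^-=s_{i-1}^{-2}F_{i-1}^*F_{i-1},\qquad M_i=M_i^++M_i^-,\qquad P_i=P(M_i).
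\]
The nine numbers $\Phi_i=\Ent(M_i)$ and $\Psi_i^\pm=\Ent(M_i^\pm)$ are the \emph{entropies at level $k$}. Note that $\Psi_i^\pm$ does not depend on $\mu_{i\mp1}$. For a function $\chi_i$ with values $\pm1$, acting by multiplication, put
\[
\mathcal D_i(k)=\tr(P_i\chi_iP_i\chi_i)\ge0 .
\]

\subsection{One-step inequalities}

\begin{lemma}\label{lem:step}
At every level the following hold.
\begin{enumerate}
\item Each entropy is convex in each of the three measures separately.
\item Replacing $\mu_i$ by $(1\pm\chi_i)\mu_i$ and averaging over the sign increases $\Phi_i$ by at least $\frac12\mathcal D_i$.
\item Take two choices of $\mu_{i+1}$ and two choices of $\mu_{i-1}$. Let $\gamma^\pm$ be the mean of $\Psi_i^\pm$ over the two choices of $\mu_{i\pm1}$, minus its value at their midpoint. Then the mixed second difference of $\Phi_i$ has absolute value at most $4(\gamma^++\gamma^-)$.
\end{enumerate}
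\end{lemma}

\begin{proof}
(i) The operator $M_i^\pm$ is linear in $\mu_{i\pm1}$. Write $M_i=YY^*$ with $Y=[\,F_i/s_i,\ F_{i-1}^*/s_{i-1}\,]$. Then $\Phi_i=\Ent(Y^*Y)$, and $Y^*Y$ is linear in $\mu_i$. The same argument applies to $\Psi_i^\pm$.

(ii) The replacement turns $Y^*Y$ into $Y^*Y\pm Y^*\chi_iY$. Put $Z=(\Id+Y^*Y)^{-1/2}Y^*\chi_iY(\Id+Y^*Y)^{-1/2}$. The increase is $-\frac12\tr\log(\Id-Z^2)\ge\frac12\tr Z^2$. Since $Y(\Id+Y^*Y)^{-1}Y^*=P_i$, we have $\tr Z^2=\mathcal D_i$.

(iii) For positive $N_0,N_1$ with midpoint $\bar N$, let $J(N_0,N_1)=\frac12\Ent(N_0)+\frac12\Ent(N_1)-\Ent(\bar N)$. For positive $N'$,
\[
\frac{\mathrm d}{\mathrm dt}J(N_0+tN',N_1+tN')=\tr N'\big[\tfrac12P(N_0+tN')+\tfrac12P(N_1+tN')-P(\bar N+tN')\big]\le0 .
\]
Now let $N_0,N_1$ be the two values of $M_i^+$, and $N'_0,N'_1$ those of $M_i^-$. Then
\[
\tfrac14\sum_{a,b}\Ent(N_a+N'_b)-\Ent(\bar N+\bar N')=J(N_0+\bar N',N_1+\bar N')+\tfrac12\sum_aJ(N_a+N'_0,N_a+N'_1)\le\gamma^++\gamma^- .
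\]
Subtract from $\Ent$ its tangent plane at $\bar N+\bar N'$. The mixed difference does not change. The four terms become nonnegative, and their sum is four times the left side.
\end{proof}

\begin{lemma}[Trace inequality]\label{lem:trace}
If $\|F_i\|\le2$ for all $i$, then
\[
|\tr(\chi_1F_1\chi_2F_2\chi_3F_3)|\lesssim\sum_{k\ge0}(1+k)^216^{-k}\sum_i\mathcal D_i(k).
\]
\end{lemma}

\begin{proof}
Let $F_i^k$ be the part of the singular value decomposition of $F_i$ with singular values at most $s_i(k)$. Then $F_i^0=F_i$, and $F_i^k\to0$ in Hilbert--Schmidt norm. The difference between the traces at $k$ and at $k+1$ is a sum of three terms. Up to a cyclic permutation, each has the form
\[
\tr\big(\chi_1(F_1^k-F_1^{k+1})\chi_2F_2'\chi_3F_3'\big),\qquad F_i'\in\{F_i^k,F_i^{k+1}\}.
\]
Let $Q$ and $Q'$ project onto the ranges of $F_1^k-F_1^{k+1}$ and of its adjoint. The term is at most $s_1\|F_3'\chi_1Q\|_\HS\|Q'\chi_2F_2'\|_\HS$ in absolute value. By operator monotonicity,
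\[
Q\preceq17P(M_1^+)\preceq17P_1,\qquad F_3'^*F_3'\preceq2s_3^2P(M_1^-)\preceq2s_3^2P_1 .
\]
Hence $\|F_3'\chi_1Q\|_\HS^2\le34s_3^2\mathcal D_1$. In the same way $\|Q'\chi_2F_2'\|_\HS^2\le34s_2^2\mathcal D_2$. Finally $s_1s_2s_3=8(1+k)^216^{-k}$.
\end{proof}

\subsection{Summation over scales}

Let $R\subset\R^{2d}$ be a dyadic cube with side $\ell$ and center $(c_1,c_2)$, and put $c_3=-c_1-c_2$. Its \emph{windows} are $W_i(R)=\{x:|x-c_i|\le200\ell\}$, and we write $R^*=W_1(R)\times W_2(R)$. Subcubes have smaller windows.

In any dimension, a \emph{neighbor} of a dyadic cube of side $\ell$ is a dyadic cube of side $\ell$ or $\ell/2$ within distance $10\ell$ of it. A triple $\mu$ is a \emph{test triple} for $R$ if each $\mu_i$ is at most $2^d\ell^{-d}\dd x$ and is supported in $\{|x-c_i|\le50\ell\}$. In that case
\begin{equation}\label{eq:test}
\mu_i\le2^d\ell(R')^{-d}\one_{W_i(R')}\dd x\qquad\text{for every neighbor $R'$ of $R$, including $R$.}
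\end{equation}

Suppose that kernels $\bF_R$ are given for every $R$, and vanish for all but finitely many $R$. Let $\osc_k(R)$ be the supremum of the absolute change of an entropy at level $k$ when $\bF_R$ is replaced by $\bF_{R'}$. The supremum is over the nine entropies, the neighbors $R'$, and the test triples for $R$.

\begin{proposition}\label{prop:tele}
If the kernels $\bF_R$ have operator norms at most $2$ on every test triple for $R$, then
\[
\sum_R\lambda_R(\bF_R)\lesssim\Theta^2\sum_{k\ge0}(1+k)^216^{-k}\sum_R|R|\osc_k(R).
\]
\end{proposition}

\begin{proof}
Fix a vertex $i$, a direction $j$ and a level $k$, and drop them from the notation. At $(z,\ell)$ we use the box measures and the kernels $\bF_R$, where $R$ has side $\ell$ and contains $(z_1,z_2)$. This defines functions $\Phi,\Psi^\pm,\mathcal D$ of $(z,\ell)$. Put $\sigma=\ell/\Theta$. Define $\gamma^\pm(z,\ell)$ as in Lemma~\ref{lem:step}(iii), with these same kernels, from $\mu_{i\pm1}$ and its translate by $\sigma e_j$. For any of these functions $\Xi$ put
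\[
[\Xi]_\ell(y)=\ell^{-d}\int_{|z_1+z_2+z_3-y|\le\ell/2}\Xi(z,\ell)\dd z,\qquad[\Xi]_\ell=[\Xi]_\ell(0),\qquad o_\ell=\sum_{\ell(R)=\ell}|R|\osc_k(R).
\]
The shift $y$ can be produced by translating any one of $z_1,z_2,z_3$. By Lemma~\ref{lem:trace} it suffices to prove $\sum_\ell[\mathcal D]_\ell\lesssim\Theta^2\sum_\ell o_\ell$.

Each comparison below involves a base point in the unshifted slab and centers within $5\ell$ of it. We first use the kernels $\bF_R$ of the base point in all terms, so that Lemma~\ref{lem:step} applies. Giving each term its own kernels then costs $O(\osc_k(R))$. For example, with fixed kernels $\Psi^\pm$ and $\gamma^\pm$ do not depend on $z_{i\mp1}$. Therefore
\begin{equation}\label{eq:flat}
[\Xi]_\ell(y)=[\Xi]_\ell+O(o_\ell)\qquad\text{for }\Xi\in\{\Psi^\pm,\gamma^\pm\}\text{ and }|y|\le3\ell .
\end{equation}

\emph{Splitting a box.} A box measure at scale $2\ell$ is the mean of $2^d$ box measures at scale $\ell$, with centers moved by $\pm\sigma/2$ in each coordinate. The cube $[-\ell,\ell]^d$ is the union of the translates of $[-\ell/2,\ell/2]^d$ by $\{\pm\ell/2\}^d$. So the mean of $\Xi$ over the $2^{3d}$ children of a box, integrated at scale $2\ell$, equals $\E[\Xi]_\ell(\sigma Z)$. Here $Z$ has independent coordinates of the form $\frac12(\pm\Theta\pm1\pm1\pm1)$, with independent fair signs. These coordinates are centered integers with variance at most $\Theta^2$, and $|\sigma Z|\le2\ell$.

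\emph{The entropies of one kernel.} Split $\mu_i$ completely. Then split $\mu_{i\pm1}$, taking direction $j$ last. By Lemma~\ref{lem:step}(i), the mean of $\Psi^\pm$ increases by at least a mean of values of $\gamma^\pm$ at scale $\ell$. With \eqref{eq:flat} this gives
\[
[\gamma^\pm]_\ell\le[\Psi^\pm]_\ell-[\Psi^\pm]_{2\ell}+O(o_\ell+o_{2\ell}).
\]
The differences sum to zero over $\ell$, because the kernels vanish at very large and very small scales. Hence, for every direction,
\begin{equation}\label{eq:gaps}
\sum_\ell[\gamma^\pm]_\ell\lesssim\sum_\ell o_\ell .
\end{equation}

\emph{The entropy of two kernels.} Now split $\mu_i$ in direction $j$ first. Lemma~\ref{lem:step}(i) and (ii) give
\begin{equation}\label{eq:onestep}
\tfrac12[\mathcal D]_{2\ell}\le\big(\E[\Phi]_\ell(\sigma Z)-[\Phi]_\ell\big)+\big([\Phi]_\ell-[\Phi]_{2\ell}\big)+O(o_{2\ell}).
\end{equation}
For a bounded centered integer variable $Z'$ and any function $\phi$, the difference $\E\phi(Z')-\phi(0)$ is a nonnegative combination of second differences of $\phi$, with total weight $\frac12\E Z'^2$. Apply this to one coordinate of $Z$ at a time. The first bracket in \eqref{eq:onestep} becomes a combination, with total weight at most $d\Theta^2$, of terms
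\[
[\Phi]_\ell(y+2\sigma e_{j'})-2[\Phi]_\ell(y+\sigma e_{j'})+[\Phi]_\ell(y),\qquad|y|\le2\ell .
\]
Such a term is the integral of the mixed difference of $\Phi$ in $z_{i+1}$ and $z_{i-1}$, with step $\sigma e_{j'}$. By Lemma~\ref{lem:step}(iii) and \eqref{eq:flat}, it is at most $4[\gamma^++\gamma^-]_\ell+O(o_\ell)$, with $\gamma^\pm$ taken in direction $j'$. Sum \eqref{eq:onestep} over $\ell$ and use \eqref{eq:gaps}. The second bracket telescopes to zero.
\end{proof}

A \emph{tree} with top $R_0$ is a finite family of dyadic subcubes of $R_0$ that contains every dyadic cube between one of its members and $R_0$. Its \emph{boundary} consists of the dyadic cubes $R$ with a neighbor $R'$ such that exactly one of $R,R'$ is in the tree. The following count is standard.

\begin{lemma}\label{lem:boundary}
Let $\mathcal L$ be a family of disjoint dyadic cubes, and call a cube covered if it lies in a member of $\mathcal L$. Consider the dyadic cubes $J$ with a neighbor $J'$ such that exactly one of $J,J'$ is covered. Their volumes sum to $O(\sum_{J''\in\mathcal L}|J''|)$. In particular, the volumes of the boundary cubes of a tree sum to $O(|R_0|)$.
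\end{lemma}

\begin{proof}
Such a cube $J$ lies within $O(\ell(J))$ of the boundary of some $J''\in\mathcal L$ with $\ell(J'')\ge\ell(J)/2$. For given $J''$ and $\ell(J)$, these cubes have total volume $O(|J''|\ell(J)/\ell(J''))$. Sum over $\ell(J)$. For a tree, apply this to $\{R_0\}$ and to the maximal dyadic subcubes of $R_0$ outside the tree.
\end{proof}

\section{Spread kernels and degree weights}\label{sec:spread}

In this section $\delta\le2^{-d-1}$ and $\zeta\le\delta^6$ are positive, and $\rho,\rho'\in[\delta,1]$. We put
\[
D=1/\delta,\qquad\eta=D\zeta^4,\qquad L=\log(1/\zeta),\qquad\text{so that}\qquad D\eta\le\zeta^3 .
\]

\subsection{Spread sets}

Let $T'$ be $T$ or $\Id-T$. For sets $X,Y$ of finite positive measure, let $\psi_{X,Y}$ be the density of $x+T'y$ when $(x,y)$ is uniform on $X\times Y$:
\begin{equation}\label{eq:psi}
\psi_{X,Y}(u)=\frac1{|X||Y|}\int_Y\one_X(u-T'y)\dd y\le\frac1{|X|}.
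\end{equation}

\begin{definition}
A set $U$ is \emph{$(\rho,\zeta)$-spread at scale $\ell$} for $T'$ if $\int_U\psi_{X,Y}\le\rho$ whenever $X,Y$ have diameter at most $400\ell$, $|X|\ge\zeta\ell^d$ and $|Y|\ge\zeta^5\ell^d$.

A \emph{$(\rho,\zeta)$-spread sequence} consists of such sets $U_\ell$, one for each dyadic $\ell\le1$, with two further properties. First, $U_{\ell/2}\subset U_\ell$. Second, $U_\ell\setminus U_{\ell/2}$ is covered by sets of diameter $O(\ell)$ and measure $\gtrsim\zeta^2\ell^d$, and these covering sets, over all $\ell$, have bounded overlap.
\end{definition}

Let $\nu_1,\nu_2$ be measures of mass at most one. A kernel $F$ from $L^2(\nu_2)$ to $L^2(\nu_1)$ is \emph{spread} if $|F|\le D$ and
\begin{equation}\label{eq:spread}
\big\||F|\phi\big\|_{L^2(\nu_1)}\le\|\phi\|_{L^1(\nu_2)}+\eta\|\phi\|_\infty\qquad\text{for all bounded }\phi .
\end{equation}
Here $|F|$ is the pointwise absolute value. The property survives when $|F|$ or the measures are decreased.

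\begin{lemma}\label{lem:sift}
Let $U$ be $(\rho,\zeta)$-spread at scale $\ell$, and let $|F(x,y)|\le\one_U(x+T'y)/(2\rho)$. Let $\nu_i$ have mass at most one and equal $2^d\alpha_i^{-1}\ell^{-d}\dd x$ restricted to a set of diameter at most $400\ell$, where $\alpha_i\ge\zeta^{1/2}$. Then $F$ is spread.
\end{lemma}

\begin{proof}
Let $\theta\ge0$ have norm one in $L^2(\nu_1)$, and put $Y=\{|F|^*\theta>1\}$. Suppose that $\nu_2(Y)\ge\zeta^4$. Let $\bar F(x)$ be the mean of $|F(x,\cdot)|$ over $Y$. Then $\|\bar F\|_2\ge\langle\bar F,\theta\rangle>1$. Since $\bar F\le D$, the set $X=\{\bar F>\frac12\}$ has $\nu_1(X)\ge\delta^2/2$. We take $X$ and $Y$ inside the sets that carry $\nu_1$ and $\nu_2$. Then $|X|\ge2^{-d-1}\delta^2\zeta^{1/2}\ell^d\ge\zeta\ell^d$ and $|Y|\ge\zeta^5\ell^d$. The mean of $|F|$ over $X\times Y$ exceeds $\frac12$, which contradicts the assumption on $U$.

So $\nu_2(Y)<\zeta^4$. Since $|F|^*\theta\le D$, we get $\langle\theta,|F||\phi|\rangle\le\|\phi\|_1+D\zeta^4\|\phi\|_\infty$.
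\end{proof}

\subsection{Stability of the entropies}

Let $\nu_1,\nu_2,\nu_3$ have mass at most one. Let $F(x_1,x_2)$ and $G(x_2,x_3)$ be kernels such that $F$ and $G^*$, which both act on $L^2(\nu_2)$, are spread. Let $|H(x_3,x_1)|\le1$ and $\Gamma\ge1$. Bounded functions $w(x_1)$ and $w'(x_3)$ are \emph{degree weights} if
\[
w\ge\max\Big(1,\int|F|\dd\nu_2\Big),\quad w'\ge\max\Big(1,\int|G|\dd\nu_2\Big),\quad\int w\dd\nu_1\le\Gamma,\quad\int w'\dd\nu_3\le\Gamma .
\]
Consider the three kernels
\begin{equation}\label{eq:abc}
a=w^{-1/2}F,\qquad b=w'^{-1/2}G,\qquad c=\Gamma^{-1}(ww')^{1/2}H,
\end{equation}
whose pointwise product is $\Gamma^{-1}FGH$. Put $\Upsilon_k=\min(16^k,D^24^k)+16^k(1+k)^{-4}$.

\begin{lemma}\label{lem:stable}
The operators $a,b,c$ have norm at most $2$. Each of their entropies at level $k$
\begin{enumerate}
\item is $O(\Upsilon_k)$;
\item changes by $O(\Upsilon_k\|w-\tilde w\|_{L^1(\nu_1)})$ if $w$ is replaced by another degree weight $\tilde w$;
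\item changes by $O\big(\min\{16^k(\|F-\tilde F\|_{L^1(\nu_1\otimes\nu_2)}+\zeta^3),\,D^24^k\}\big)$ if $F$ is replaced by $\tilde F$ with $|\tilde F|\le|F|$.
\end{enumerate}
The same holds for changes of $w'$ and $G$.
\end{lemma}

\begin{proof}
We treat $\Phi_1,\Phi_2,\Phi_3$. The other entropies arise by setting one kernel to zero. Write $s=s_1=s_2$, $a_x=a(x,\cdot)$ and $c_x=c(\cdot,x)$, and let $\deg(x)=\int|F(x,\cdot)|\dd\nu_2$. By \eqref{eq:spread}, $\|\deg\|_2\le2$ and
\begin{equation}\label{eq:rows}
\|aa_x\|_2,\ \|b^*a_x\|_2\le\frac{\deg(x)+1}{w(x)^{1/2}}\le2w(x)^{1/2}.
\end{equation}
Also $\|a_x\|_2\le D$ and $\|c_x\|_2\le w(x)^{1/2}$.

(i) The first inequality in \eqref{eq:rows} gives $\|aa^*\|_\HS\le3$. Likewise $\|b^*b\|_\HS\le3$, and $\|c\|_\HS\le1$. This bounds the operator norms. Now use $\Ent(M_i)\le\frac12\Ent(2M_i^+)+\frac12\Ent(2M_i^-)$ and $\Ent(M)\le\min(\tr M,\tr M^2)$.

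(ii) Move $w$ along the segment to $\tilde w$, which consists of degree weights, and put $\theta=\dot w/w$. Define
\[
\xi_x=s^{-2}(\Id+M_1)^{-1/2}aa_x,\qquad\xi'_x=s_3^{-2}(\Id+M_1)^{-1/2}c^*c_x .
\]
The row of the kernel of $P_1$ at $x$ is $P_{1,x}=(\Id+M_1)^{-1/2}(\xi_x+\xi'_x)$. The operators $(\Id+M_1)^{-1/2}a/s$ and $(\Id+M_1)^{-1/2}c^*/s_3$ are contractions. Hence
\begin{equation}\label{eq:xi}
\|\xi_x\|_2\le\min\big(2w(x)^{1/2}s^{-2},D/s\big),\qquad\|\xi'_x\|_2\le w(x)^{1/2}/s_3 .
\end{equation}
Differentiation gives
\[
\dot\Phi_1=\int\theta\big(\|\xi'_x\|_2^2-\|\xi_x\|_2^2\big)\dd\nu_1,\quad
\dot\Phi_2=-\int\theta\,\frac{\langle a_x,P_2a_x\rangle}{s^2}\dd\nu_1,\quad
\dot\Phi_3=\int\theta\,\frac{\langle c_x,P_3c_x\rangle}{s_3^2}\dd\nu_1 .
\]
Since $P_2\preceq\Id$ and $P_2\preceq M_2$, \eqref{eq:rows} gives $\langle a_x,P_2a_x\rangle\le\min(D^2,8w(x)s^{-2})$. So all three integrands are $O(\Upsilon_k|\theta|w)=O(\Upsilon_k|\dot w|)$.

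(iii) Move $F$ along the segment to $\tilde F$. All the hypotheses persist. By \eqref{eq:spread}, $\|a\dot a_x\|_2$ and $\|b^*\dot a_x\|_2$ are at most $w(x)^{-1/2}e(x)$, where $e(x)=\int|F-\tilde F|(x,\cdot)\dd\nu_2+2\zeta^3$. We have $\dot\Phi_3=0$ and
\[
\dot\Phi_1=2s^{-2}\int\langle P_{1,x},a\dot a_x\rangle\dd\nu_1,\qquad\dot\Phi_2=2s^{-2}\int\langle P_2a_x,\dot a_x\rangle\dd\nu_1 .
\]
By \eqref{eq:xi} and $s_3\ge s^2/2$, we have $\|P_{1,x}\|_2\lesssim w(x)^{1/2}s^{-2}$. Also
\[
|\langle P_2a_x,\dot a_x\rangle|\le\langle M_2a_x,a_x\rangle^{1/2}\langle M_2\dot a_x,\dot a_x\rangle^{1/2}\lesssim s^{-2}e(x).
\]
So both derivatives are $O(s^{-4}\int e\dd\nu_1)$, which is the first bound. For the second, deleting $a$ altogether lowers an entropy by an amount between $0$ and $s^{-2}\|a\|_\HS^2\le D^2s^{-2}$, because $0\preceq P\preceq\Id$.
\end{proof}

\subsection{The estimate on one tree}

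Let $(U_\ell)$ be a $(\rho,\zeta)$-spread sequence for $T$, and $(U'_\ell)$ a $(\rho',\zeta)$-spread sequence for $\Id-T$. Let $F^0,G^0,H$ be kernels bounded by one, and let $\Omega_1,\Omega_2,\Omega_3\subset\R^d$ be measurable. Put
\[
F_\ell=F^0\,\one_{U_\ell}(x_1+Tx_2),\qquad G_\ell=G^0\,\one_{U'_\ell}(x_3+(\Id-T)x_2).
\]
For $R$ of side $\ell\le1$, let $\lambda^\Omega_R$ be $\lambda_R(F_\ell,G_\ell,H)$ with each variable $x_i$ restricted to $\Omega_i$. Let $\beta_i(R)=2^d\ell^{-d}|\Omega_i\cap W_i(R)|$.

\begin{proposition}\label{prop:tree}
Let $\Tr$ be a tree with top $R_0$ of side $\ell_0\le1$. Suppose that $\alpha_i\ge\zeta^{1/2}$ and $\beta_i(R)\le\alpha_i$ for all $R\in\Tr$ and all $i$. Then
\[
\sum_{R\in\Tr}\lambda^\Omega_R\lesssim\Theta^2L^5\rho\rho'\alpha_1\alpha_2\alpha_3|R_0| .
\]
\end{proposition}

\begin{proof}
Divide $F_\ell$ by $2\rho$ and $G_\ell$ by $2\rho'$, keeping the names. For $R$ of side $\ell$ put $\nu_i^R=2^d\alpha_i^{-1}\ell^{-d}\one_{\Omega_i\cap W_i(R)}\dd x$. For $R\in\Tr$ these measures have mass at most one, and $F_\ell$ and $G_\ell^*$ are spread for them by Lemma~\ref{lem:sift}. Let $\bar\nu=\alpha_1^{-1}\one_{\Omega_1\cap W_1(R_0)}\dd x$. By \eqref{eq:spread} at $R_0$,
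\begin{equation}\label{eq:mass}
\int\phi\dd\bar\nu\lesssim|R_0|,\qquad\text{where}\quad\phi(x)=\alpha_2^{-1}\int_{\Omega_2\cap W_2(R_0)}|F_{\ell_0}(x,y)|\dd y .
\end{equation}

\emph{The weights.} The measure $\nu_2^R$ depends only on $J=R_2$, and we call it $\nu_2^J$. Let $J_0$ be the second factor of $R_0$. For dyadic $J\subset J_0$, let $w_J(x)$ be the least number in $\{1,2,4,\dots\}$ that is at least
\[
\max_{J\subset J'\subset J_0}\ \min\Big(D,\int|F_{\ell_0}(x,\cdot)|\dd\nu_2^{J'}\Big).
\]
Define $w'_J$ from $G_{\ell_0}$ in the same way. By the weak type $(1,1)$ of $\Mx$, the maximal cubes $J$ with $w_J(x)>2^l$ have total volume $O(2^{-l}\phi(x))$. Only $O(L)$ values of $l\ge0$ occur. Summing over $l$, and using Lemma~\ref{lem:boundary} for the second estimate, we get
\begin{equation}\label{eq:wvar}
\int_{J_0}\sup_{J\ni y}w_J(x)\dd y\lesssim|J_0|+L\phi(x),\qquad\sum_{J,J'}|J|\,|w_J(x)-w_{J'}(x)|\lesssim L\phi(x).
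\end{equation}
The last sum is over $J,J'\subset J_0$ with $J'$ a neighbor of $J$.

Let $\Gamma=CL$. Call $R\subset R_0$ heavy if $\int w_{R_2}\dd\nu_1^R$ or $\int w'_{R_2}\dd\nu_3^R$ exceeds $\Gamma$. In the first case, for each $y\in R_2$, the maximal function of the measure $\sup_{J\ni y}w_J\dd\bar\nu$ is $\gtrsim\Gamma$ on $R_1$. Apply the weak type inequality for each $y$, and then \eqref{eq:mass} and \eqref{eq:wvar}. The second case is the same, with the maximal function evaluated at $-z_1-y$ for $z_1\in R_1$. For large $C$, the heavy cubes thus cover at most half of $R_0$.

The cubes of $\Tr$ inside a maximal heavy cube form a tree with the same hypotheses. By iteration, it suffices to treat the tree $\Tr'$ of those cubes of $\Tr$ that lie in no heavy cube.

\emph{The kernels.} For $R\in\Tr'$ of side $\ell$, form \eqref{eq:abc} from $F_\ell,G_\ell,H,w_{R_2},w'_{R_2}$. Multiply the $i$th kernel by $(\alpha_i\alpha_{i+1})^{-1/2}\one_{\Omega_i\times\Omega_{i+1}}$, and call the result $\bF_R$. Put $\bF_R=0$ for $R\notin\Tr'$. Then $\lambda_R^\Omega=4\Gamma\rho\rho'\alpha_1\alpha_2\alpha_3\,\lambda_R(\bF_R)$ for $R\in\Tr'$.

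On a test triple $\mu$ for $R$, the norms and entropies of these kernels are those of \eqref{eq:abc} for the measures $\nu_i=\alpha_i^{-1}\one_{\Omega_i}\mu_i$. By \eqref{eq:test}, $\nu_i\le\nu_i^{R'}$ for every neighbor $R'$. So the weights of every neighbor in $\Tr'$ are degree weights for these measures, and Lemma~\ref{lem:stable} applies.

\emph{The oscillations.} There are three contributions to $\sum_R|R|\osc_k(R)$. The boundary of $\Tr'$ gives $O(\Upsilon_k|R_0|)$, by Lemmas~\ref{lem:boundary} and~\ref{lem:stable}(i).

Changes of weight give $O(L\Upsilon_k|R_0|)$. This follows from Lemma~\ref{lem:stable}(ii), \eqref{eq:wvar} and \eqref{eq:mass}, since for given $x$ and $R_2$ only $O(1)$ cubes $R$ have $x\in W_1(R)$.

It remains to change $F_\ell$ to $F_{\ell/2}$; the case of $G_\ell$ is the same. The differences $F_\ell-F_{\ell/2}$ have disjoint supports, so by \eqref{eq:mass}
\[
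\sum_{R\in\Tr'}|R|\,\|F_\ell-F_{\ell/2}\|_{L^1(\nu_1^R\otimes\nu_2^R)}\lesssim|R_0| .
\]
The difference vanishes on $R^*$ unless $W_1(R)+TW_2(R)$ meets one of the sets that cover $U_\ell\setminus U_{\ell/2}$. One such set $S$ affects cubes $R$ of total volume $O(\ell^d\ell_0^d)=O(\zeta^{-2}|S|\ell_0^d)$. The relevant sets have bounded overlap and lie in a cube of side $O(\ell_0)$. So the volumes of the affected cubes sum to $O(\zeta^{-2}|R_0|)$. By Lemma~\ref{lem:stable}(iii), the third contribution is $O(\min(16^k,\zeta^{-2}D^24^k)|R_0|)$.

Finally,
\[
\sum_k(1+k)^216^{-k}\big[L\Upsilon_k+\min(16^k,\zeta^{-2}D^24^k)\big]\lesssim L^4 ,
\]
and Proposition~\ref{prop:tele} gives the claim.
\end{proof}

\subsection{Removing the bounds on the densities}

\begin{proposition}\label{prop:stop}
Let $\Tr$ be any tree with top $R_0$ of side at most one. For $z\in R_0^*$ put $\beta_i^*(z)=\max\{\beta_i(R):R\in\Tr,\ z\in R^*\}$. Then
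\[
\sum_{R\in\Tr}\lambda_R^\Omega\lesssim\Theta^2L^8\rho\rho'\Big(\int_{R_0^*}\beta_1^*(z)\one_{\Omega_2}(z_2)\beta_3^*(z)\dd z+\zeta^{1/2}|R_0|\Big).
\]
\end{proposition}

\begin{proof}
Put $\alpha_2(R)=\zeta^{1/2}+\beta_2(R)$. For $i=1,3$ put $\alpha_i(R)=\zeta^{1/2}+\max_{R\subset R'\subset R_0}\beta_i(R')$. Select $R_0$. Inside a selected cube $R$, select the maximal $R'\in\Tr$ with $\alpha_i(R')>2\alpha_i(R)$ for some $i$. This splits $\Tr$ into trees, and Proposition~\ref{prop:tree} applies to each with the constants $2\alpha_i(R)$ of its top.

All $\alpha_i$ lie between $\zeta^{1/2}$ and a constant. Along a chain of selected cubes, $\alpha_1$ and $\alpha_3$ do not decrease, so they double at $O(L)$ steps. Between these steps $\alpha_2$ doubles at every step. So there are $O(L^2)$ generations.

Let $\phi=\beta_1^*\one_{\Omega_2}\beta_3^*$, and let $\mathsf n$ be the sum of $\one_{R^*}$ over selected cubes. Since $|R|\beta_2(R)\lesssim\int_{R^*}\one_{\Omega_2}(z_2)\dd z$,
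\[
\sum_{R\text{ selected}}\alpha_1(R)\alpha_2(R)\alpha_3(R)|R|\lesssim L^2\zeta^{1/2}|R_0|+\int\mathsf n\,\phi .
\]
For disjoint cubes $R\subset R_0$ and $\theta\ge0$ we have $\sum\int_{R^*}\theta\lesssim\int_{R_0}\Mx\theta$. By duality and the maximal theorem, $\|\sum\one_{R^*}\|_t\lesssim t|R_0|^{1/t}$ for $t\ge2$. Apply this to each generation with $t=L$. Since $\phi\lesssim1$, H\"older's inequality gives
\[
\int\mathsf n\,\phi\lesssim L^3|R_0|\Big(\frac1{|R_0|}\int\phi\Big)^{1-1/L}\lesssim L^3\Big(\int\phi+\zeta|R_0|\Big).\qedhere
\]
\end{proof}

\section{Dense rectangles and the local estimate}\label{sec:local}

\begin{proposition}\label{prop:local}
Let $a=(\frac12,\frac12,\frac12)$, or let $a=(1-\varepsilon,1-\varepsilon,0)$ with $0<\varepsilon<1$. Let $|f|\le\one_{E_1}$, $|g|\le\one_{E_2}$, $|h|\le\one_{E_3}$, and let $I_0$ be a dyadic cube with $|E_i\cap C_0I_0|\le\delta_i|C_0I_0|$, where $\delta_i\in(0,1]$. There is a compact set $\Gd\subset I_0$ with $|\Gd|\ge|I_0|/2$ and
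\[
\sum_{I\subset I_0,\ I\cap\Gd\ne\emptyset}\lambda_I(f,g,h)\lesssim\Theta^2\delta_1^{a_1}\delta_2^{a_2}\delta_3^{a_3}|I_0| .
\]
Consequently these triples are admissible.
\end{proposition}

For the last assertion, apply the estimate to each maximal cube $I_0$ of the family $\mathcal S$ in Definition~\ref{def:adm}. The cubes of $\mathcal S$ that miss $\Gd$ cover at most half of $I_0$, and we repeat the argument on them. For the estimate itself we may assume $I_0=[0,1)^d$ and $E_i\subset C_0I_0$.

\subsection{Good cubes and the symmetric estimate}

For $z\in\R^{2d}$ put $u_0(z)=-z_1-Tz_2$. Given $\Gd$, call a dyadic cube $R$ \emph{good} if it contains a point $z$ with $\dist(u_0(z),\Gd)\le(1+\|T\|)\ell(R)$. Ancestors of good cubes are good.

Let $I_*\subset I_0$ be dyadic, of side $\ell_*$. We have $u=u_0+Tv$. Averaging over $z_2\in[0,\ell_*)^d$ therefore gives
\begin{equation}\label{eq:good}
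\sum_{I\subset I_*,\ I\cap\Gd\ne\emptyset}\lambda_I\le\ell_*^{-d}\sum_{R_0}\ \sum_{R\subset R_0\text{ good}}\lambda_R ,
\end{equation}
with the lift \eqref{eq:lift} on the right. Here $R_0$ runs over $O(1)$ dyadic cubes of side $\ell_*$, and $u_0(R_0^*)$ lies within $O(\ell_*)$ of $I_*$. The inequality holds scale by scale, so the functions may depend on the scale. By monotone convergence, it suffices to bound the inner sum over trees of good cubes.

\begin{proof}[Proof of Proposition~\ref{prop:local} for $a=(\frac12,\frac12,\frac12)$]
Choose $\Gd$ so that $\Mx\one_{E_i}\lesssim\delta_i$ on $\Gd$. Let $R$ be good, of side $\ell$. Each linear map in \eqref{eq:lift} sends normalized Lebesgue measure on $W_i(R)\times W_{i+1}(R)$ to a density $O(\ell^{-d})$ supported within $O(\ell)$ of a point of $\Gd$. For the third map, write it as $-x_1+T(x_1+x_3)$.

On a tree of good cubes let $\bF_R=(F_i/(C\delta_i)^{1/2})_i$, and let $\bF_R=0$ elsewhere. By \eqref{eq:test}, these kernels have Hilbert--Schmidt norm at most one on all test triples that occur. So $\osc_k$ is $O(4^k+16^k(1+k)^{-4})$ on the boundary of the tree and zero elsewhere. Apply Proposition~\ref{prop:tele}, Lemma~\ref{lem:boundary} and \eqref{eq:good}.
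\end{proof}

\subsection{Patches}

\begin{lemma}\label{lem:patch}
Let $\delta$ be smaller than a suitable constant, $\zeta\le\delta^6$ and $\rho\in[\delta,1]$. Every bounded measurable set $E$ contains disjoint sets $S$, called patches, each with a dyadic scale $\ell_S\le1$, such that the sets $U_\ell=E\setminus\bigcup_{\ell_S\ge\ell}S$ form a $(\rho,\zeta)$-spread sequence for $T'$. Each patch comes with sets $X_S,Y_S$ of diameter $O(\ell_S)$ and a number $t_S$ such that $\psi_{X_S,Y_S}\ge t_S$ on $S$ and
\[
|X_S|\ge\zeta\ell_S^d,\quad|Y_S|\ge\zeta^5\ell_S^d,\quad t_S\gtrsim\rho\ell_S^{-d},\quad\rho/t_S\lesssim|S|\log(1/\zeta),\quad|S|\ge\zeta^2\ell_S^d .
\]
\end{lemma}

\begin{proof}
Go through the scales $\ell=1,\frac12,\frac14,\dots$, and let $U$ be the part of $E$ not yet removed. If $U$ is not spread at scale $\ell$, take $X,Y$ that witness this and put $\psi=\psi_{X,Y}$. Then
\[
\rho<\int_0^\infty|U\cap\{\psi\ge t\}|\dd t .
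\]
The support of $\psi$ has diameter $O(\ell)$, so the range $t\le c\rho\ell^{-d}$ contributes at most $\rho/2$ for small $c$. By \eqref{eq:psi} the integrand vanishes for $t>(\zeta\ell^d)^{-1}$. Hence for some $t$ between these values, $S=U\cap\{\psi\ge t\}$ satisfies $t|S|\gtrsim\rho/\log(1/\zeta)$. This gives $|S|\ge\zeta^2\ell^d$ when $\delta$ is small. Remove $S$ and repeat. The process stops after finitely many steps at each scale.
\end{proof}

Put $c_S=(t_S|X_S||Y_S|)^{-1}$. If $|\phi|\le1$, then by \eqref{eq:psi}
\begin{equation}\label{eq:cover}
(\phi\one_S)(x+T'y)=c_S\int\phi_S(x+T'y)\,\one_{X_S-T'\tau}(x)\,\one_{Y_S+\tau}(y)\dd\tau,
\end{equation}
where $\phi_S=t_S\phi\one_S/\psi_{X_S,Y_S}$ is bounded by one. With a large constant $C_1$, define the \emph{majorant}
\[
V_S(u)=\rho\,c_S\,\one\{\dist(u,S)\le C_1\ell_S\}\int_{Y_S}\Mx\one_{X_S}(u-T'y)\dd y .
\]
The integral of $\Mx\one_{X_S}$ over a set of measure $O(\ell_S^d)$ is $O(|X_S|\log(1/\zeta))$. So Lemma~\ref{lem:patch} gives
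\begin{equation}\label{eq:major}
\sum_S\int V_S\lesssim|E|\log^2(1/\zeta),\qquad c_S\ell_S^d\lesssim\zeta^{-7}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:local} for $a=(1-\varepsilon,1-\varepsilon,0)$}

\emph{Choice of parameters.} Fix an integer $N\ge3/\varepsilon$. With a small constant $c$, put
\[
\delta=c\delta_1\delta_2,\qquad\rho_k=\delta^{1-k/N}\quad(0\le k\le N),\qquad\zeta_1=\delta^6,\qquad\zeta_{j+1}=\zeta_j^{40}\quad(1\le j<2N).
\]
All the numbers $\log(1/\zeta_j)$ are $O(L)$, where now $L=\log(1/\delta)$.

For $j\le2N$ and $1\le k\le N$, apply Lemma~\ref{lem:patch} with $(\rho_k,\zeta_j)$ to $E=-E_1$ and $T'=T$. This gives a family $(j,k)$ of patches and sets $U_\ell^{j,k}$. Since $\rho_N=1$, we have $U_\ell^{j,N}=E$.

For $k=0$ put $U_\ell^{j,0}=\emptyset$. The family $(j,0)$ consists of the single patch $S=E$, with $\ell_S=1$. We take $Y_S$ a unit cube, $X_S$ a large cube of side $O(1)$, and $t_S=1/|X_S|$, so that $\psi_{X_S,Y_S}=t_S$ on $S$. Then \eqref{eq:cover} holds and $c_S\lesssim1$. The majorant, formed with $\rho_0=\delta$, has integral $O(\delta)$.

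Do the same for $E=E_2$ and $T'=\Id-T$, and mark the resulting objects with primes. By \eqref{eq:major} and Markov's inequality, there is a compact $\Gd\subset I_0$ with $|\Gd|\ge\frac12$ and
\begin{equation}\label{eq:G}
\sum_SV_S(-u)\lesssim L^2\delta_1,\qquad\sum_{S'}V_{S'}(u)\lesssim L^2\delta_2\qquad\text{for }u\in\Gd .
\end{equation}
The sums include the patches of all the families.

\emph{The pigeonhole step.} Fix a scale $\ell$. For $x\in-E_1$, let $k_j(x)\in\{1,\dots,N\}$ be the least $k$ with $x\in U_\ell^{j,k}$. Define $k'_j(x')$ for $x'\in E_2$ likewise. The $2N$ integers $k_j+k'_j$ lie in $[2,2N]$. So there is a first $j<2N$ with
\begin{equation}\label{eq:pigeon}
k_{j+1}+k'_{j+1}\le k_j+k'_j .
\end{equation}
Partition $(-E_1)\times E_2$ according to this $j$ and the values of $k_i,k'_i$ for $i\le j+1$. There are $O(1)$ possible lists of values, and we fix one list for all scales. Its part is a product set. The first factor has indicator
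\[
\prod_{i\le j+1}\Big(\one_{U_\ell^{i,k_i}}\prod_{k<k_i}\big(1-\one_{U_\ell^{i,k}}\big)\Big).
\]
On $-E_1$, the factor $1-\one_{U_\ell^{j,k_j-1}}$ is the sum of $\one_S$ over the patches of the family $(j,k_j-1)$ with $\ell_S\ge\ell$. Multiply out the other factors. We obtain a signed sum of $O(1)$ terms $\one_{U_\ell}\sum_{\ell_S\ge\ell}\one_S$. In each term, $U_\ell$ is the intersection of a fixed list of sets $U_\ell^{i,k}$ with $i\le j+1$, and the list includes $U_\ell^{j+1,k_{j+1}}$. Hence $(U_\ell)$ is a $(\rho,\zeta_{j+1})$-spread sequence with $\rho=\rho_{k_{j+1}}$.

Treat the second factor in the same way, with $\rho'=\rho_{k'_{j+1}}$. By \eqref{eq:pigeon},
\begin{equation}\label{eq:rho}
\rho\rho'\le\delta^{-2/N}\rho_{k_j-1}\,\rho_{k'_j-1}.
\end{equation}
It remains to bound the sum of
\[
\Sigma(S,S')=\sum_{\substack{I\subset I_0,\ I\cap\Gd\ne\emptyset\\ \ell=\ell(I)\le\ell_*}}\lambda_I\big(f\one_{-(S\cap U_\ell)},\ g\one_{S'\cap U'_\ell},\ h\big),\qquad\ell_*=\min(\ell_S,\ell_{S'}),
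\]
over $S$ in the family $(j,k_j-1)$ and $S'$ in the family $(j,k'_j-1)$.

\emph{One pair of patches.} A dyadic cube $I_*$ of side $\ell_*$ contributes only if it lies within $O(\ell_*)$ of both $-S$ and $S'$. There are $O(1)$ such cubes. Call the pair \emph{close} if there is at least one.

Apply \eqref{eq:good}, and then \eqref{eq:cover} to both functions. This bounds $\lambda_R$ by $c_Sc_{S'}\iint\lambda_R^\Omega\dd\tau\dd\tau'$, in the notation of Section~\ref{sec:spread} with $\zeta=\zeta_{j+1}$ and
\[
\Omega_1=X_S-T\tau,\qquad\Omega_2=(Y_S+\tau)\cap(Y_{S'}+\tau'),\qquad\Omega_3=X_{S'}-(\Id-T)\tau' .
\]
We now use Proposition~\ref{prop:stop}. Only those $(\tau,\tau')$ for which $\Omega_2$ meets $W_2(R_0)$ contribute, and they have measure $O(\ell_S^d\ell_{S'}^d)$. By \eqref{eq:major}, the second term of that proposition adds $O(\Theta^2L^8\zeta_j^{20-14}\ell_*^d)$ to $\Sigma(S,S')$.

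For the first term, let $\pi(u)$ be a measurably chosen nearest point of $\Gd$ to $u$. For $z\in R_0^*$ write $\pi=\pi(u_0(z))$. If $R$ is good and $z\in R^*$, then $|\pi-u_0(z)|\lesssim\ell(R)$. So $-\pi-Tz_2$ is within $O(\ell(R))$ of $W_1(R)$, and $\pi-(\Id-T)z_2$ is within $O(\ell(R))$ of $W_3(R)$. Therefore
\[
\beta_1^*(z)\lesssim\Mx\one_{X_S}\big(-\pi-T(z_2-\tau)\big),\qquad\beta_3^*(z)\lesssim\Mx\one_{X_{S'}}\big(\pi-(\Id-T)(z_2-\tau')\big).
\]
Since $\one_{\Omega_2}(z_2)=\one_{Y_S}(z_2-\tau)\one_{Y_{S'}}(z_2-\tau')$, the integrals in $\tau$ and $\tau'$ separate. Each is the integral in the definition of a majorant. The cutoffs in that definition equal one for large $C_1$, because $\pi$ is within $O(\ell_*)$ of $-S$ and of $S'$. With \eqref{eq:rho} and the change of variables $z_1\mapsto u_0(z)$, we get for every close pair
\[
\Sigma(S,S')\lesssim\Theta^2L^8\Big(\delta^{-2/N}\int_{|u|\le C}V_S(-\pi(u))\,V_{S'}(\pi(u))\dd u+\zeta_j^6\ell_*^d\Big).
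\]

\emph{Summation.} By \eqref{eq:G}, the integrals sum to $O(L^4\delta_1\delta_2)$. The patches of a family with $k\ge1$ are disjoint and satisfy $|S|\ge\zeta_j^2\ell_S^d$, and a family with $k=0$ has one patch, of scale one. So $\sum_S\ell_S^d\lesssim\zeta_j^{-2}$. For the same reason, the patches $S'$ close to $S$ with $\ell_{S'}\le\ell_S$ satisfy $\sum\ell_{S'}^d\lesssim\zeta_j^{-2}\ell_S^d$. The roles of $S$ and $S'$ can be exchanged, so $\sum\ell_*^d\lesssim\zeta_j^{-4}$ over all close pairs. Altogether
\[
\sum_{S,S'}\Sigma(S,S')\lesssim\Theta^2L^{12}\big(\delta^{-2/N}\delta_1\delta_2+\zeta_j^2\big)\lesssim\Theta^2(\delta_1\delta_2)^{1-\varepsilon}.
\]
This completes the proof of Proposition~\ref{prop:local}. \qed

\section{Proof of the main theorems}\label{sec:proof}

We first pass from admissible triples to sparse bounds, and from these to Lebesgue bounds. Both steps follow standard lines.

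\begin{proposition}\label{prop:transfer}
Assume (A1). If $a$ is admissible and $1/p_i<a_i$ for all $i$, then \eqref{eq:sparse} holds.
\end{proposition}

\begin{proof}
By taking real and imaginary parts, assume that $(f_1,f_2,f_3)=(f,g,h)$ are real.

\emph{The model sum.} Take a finite family of dyadic cubes and select its maximal members. Inside a selected cube $I_0$, select the maximal members $I$ with $\langle f_i\rangle_{p_i,C_0I}>C\langle f_i\rangle_{p_i,C_0I_0}$ for some $i$. For large $C$ they cover at most half of $I_0$. Let $\mathcal S(I_0)$ consist of the members whose smallest selected ancestor is $I_0$.

Normalize $\langle f_i\rangle_{p_i,C_0I_0}=1$; if one of these averages vanishes, so do the terms of $\mathcal S(I_0)$. On $C_0I_0$, split $f_i$ according to the sets $\{|f_i|\le1\}$ and $\{2^{l-1}<|f_i|\le2^l\}$, $l\ge1$. For $I\in\mathcal S(I_0)$, the $l$th set has density $O(2^{-lp_i})$ in $C_0I$, and it is null if $p_i=\infty$. Since $\sum_l2^{l(1-p_ia_i)}<\infty$, admissibility gives $\sum_{\mathcal S(I_0)}\lambda_I\lesssim\Theta^2|I_0|$. The selected cubes have disjoint subsets of at least half their volume. Undoing the normalization, we get
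\begin{equation}\label{eq:model}
\sum_I\lambda_I(f,g,h)\lesssim\Theta^2\int\Mx_{\vec p}(f,g,h).
\end{equation}
By scaling, this also holds for the dyadic grid dilated by $\Theta$.

\emph{The kernel.} Choose smooth functions $\vartheta_j$, supported in $\{|\xi|\le1,\ |\xi_j|\ge\frac18\}$, with $\sum_{\sigma\in2^{\mathbb Z}}\sum_{j\le d}\vartheta_j(\sigma\xi)=1$ for $\xi\ne0$. Let $K_{\sigma,j}$ be the kernel with multiplier $m(\xi)\vartheta_j(\sigma\xi)$. Let $\chi_{\sigma,j}(v)=\sigma^{-d}\operatorname{sgn}(v_j)$ on $\sigma[-\frac12,\frac12)^d$, and zero elsewhere. The Fourier transform of $\chi_{1,j}$ has no zero on the support of $\vartheta_j$ or on its reflection. Dividing by its cube and integrating by parts, we find
\[
K_{\sigma,j}=\kappa_{\sigma,j}*\chi_{\sigma,j}*\chi_{\sigma,j}*\chi_{\sigma,j},\qquad|\kappa_{\sigma,j}(v)|\lesssim\sigma^{-d}(1+|v|/\sigma)^{-4d-3}.
\]
The last bound is at most a constant times $\sum_\Theta\Theta^{-3d-3}(\Theta\sigma)^{-d}\one\{|v|\le\Theta\sigma/2\}$, where $\Theta$ runs over the powers of $3$.

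Put $\Xi(v)=\int f(u-Tv)g(u+(\Id-T)v)h(u)\dd u$. The quantity $\Theta^{3d}\Lambda_j(u,v,\Theta\sigma)$ does not depend on $\Theta$. Its integral in $u$ is $\int(\chi_{\sigma,j}*\chi_{\sigma,j}*\chi_{\sigma,j})(y)\,\Xi(v+y)\dd y$. Hence, with $\lambda_I$ taken on the grid dilated by $\Theta$,
\[
\sum_{\sigma,j}\Big|\int K_{\sigma,j}\,\Xi\Big|\lesssim\sum_\Theta\Theta^{-3}\sum_I\lambda_I(f,g,h)\lesssim\int\Mx_{\vec p}(f,g,h)
\]
by \eqref{eq:model}. Finally, $\int\Pi_T(f,g)h=\sum_{\sigma,j}\int K_{\sigma,j}\Xi$ by dominated convergence on the Fourier side.
\end{proof}

\begin{lemma}\label{lem:Lr}
Suppose that \eqref{eq:sparse} holds with $p_1<p$ and $p_2<q$. Suppose also that $r\le1$ and $p_3=\infty$, or that $1<r<\infty$ and $p_3<r'$. Then $\Pi_T$ satisfies \eqref{eq:Lr}.
\end{lemma}

\begin{proof}
For $r>1$ use duality, H\"older's inequality and the maximal theorem. Let $r\le1$ and $f,g\ne0$. Put $\phi(u)=\sup_{I\ni u}\langle f\rangle_{p_1,I}\langle g\rangle_{p_2,I}$. This function is locally bounded below, and $\|\phi\|_r\lesssim\|f\|_p\|g\|_q$. If $|h|\le\phi^{r-1}$, then $\langle h\rangle_{\infty,I}\le(\langle f\rangle_{p_1,I}\langle g\rangle_{p_2,I})^{r-1}$, so $\Mx_{\vec p}(f,g,h)\le\phi^r$. Thus $\int|\Pi_T(f,g)|\phi^{r-1}\lesssim\int\phi^r$. By H\"older's inequality,
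\[
\int|\Pi_T(f,g)|^r\le\Big(\int|\Pi_T(f,g)|\phi^{r-1}\Big)^r\Big(\int\phi^r\Big)^{1-r}\lesssim\int\phi^r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Choose $\theta$ with $1/p_3<\theta<\min(\frac12,1-1/p_1,1-1/p_2)$. By Proposition~\ref{prop:local} and convexity,
\[
a=(1-2\theta)(1-\varepsilon,1-\varepsilon,0)+2\theta(\tfrac12,\tfrac12,\tfrac12)
\]
is admissible. For small $\varepsilon$ we have $a_i>1/p_i$, and Proposition~\ref{prop:transfer} applies. No constant so far depends on $T$ except through a bound for $\|T\|$.

Let $1<p,q<\infty$. If $r\le1$, take $1<p_1<p$, $1<p_2<q$ and $p_3=\infty$. If $1<r<2$, then $r'>2$, $1/p+1/r'<1$ and $1/q+1/r'<1$, so we can take $\vec p$ slightly below $(p,q,r')$. In both cases Lemma~\ref{lem:Lr} gives \eqref{eq:Lr} for $\Pi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Put $\tilde T=(\Id-T)^{-1}$ and $(\tilde f,\tilde g,\tilde h)=(g,h,f)\circ(T-\Id)$. In the variables $(x_2,x_3,x_1)$, the kernels \eqref{eq:lift} are the lift of $(\tilde f,\tilde g,\tilde h)$ for the matrix $\tilde T$. The variable $v$ is unchanged, and $u$ becomes $(T-\Id)^{-1}(u-Tv)$. So $\lambda_I(f,g,h)$ is bounded by a constant times the sum of the corresponding terms for $\tilde T$ over $O(1)$ cubes of side $\ell(I)$ near $(T-\Id)^{-1}I$.

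Proposition~\ref{prop:local} for $\tilde T$ now shows that $(0,1-\varepsilon,1-\varepsilon)$ is admissible for $T$, with a larger $C_0$ and with constants depending on $T$. Since $\Id-\tilde T=-\tilde TT$ is invertible, we can repeat the argument and obtain $(1-\varepsilon,0,1-\varepsilon)$.

Choose $b_i\in(1/p_i,1)$ with $\sum b_i=2$. Then $b$ is the convex combination of $(0,1,1)$, $(1,0,1)$, $(1,1,0)$ with weights $1-b_i$. So $(1-\varepsilon)b$ is admissible. Proposition~\ref{prop:transfer} gives \eqref{eq:sparse}, and Lemma~\ref{lem:Lr} gives \eqref{eq:Lr}.

For the last assertion fix $v_0\ne0$. Let $f,g,h$ be nonnegative bumps of height one and width $\varepsilon$ at $-Tv_0$, $(\Id-T)v_0$ and $0$. The left side of \eqref{eq:sparse} is $\gtrsim\varepsilon^{2d}$. A cube that contains $u$ and meets the supports of $f$ and $g$ has side $\gtrsim1+|u|$. So the right side is $O(\varepsilon^{d\sum1/p_i})$. Let $\varepsilon\to0$.
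\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By (A2), $A$ and $B$ both map into $\ran(B-A)$. So $\Pi_{A,B}$ acts separately on the translates of this subspace. By H\"older's inequality in the transverse variable, we may assume that $B-A$ is onto.

Choose a linear map $B':\R^n\to\R^{n-d}$ such that $Q=(B-A,B')$ is invertible on $\R^n$. Put $\tilde A=(A,0)$, $\tilde B=(B,B')$ and $T=-\tilde AQ^{-1}$. Then $\tilde A=-TQ$ and $\tilde B=(\Id-T)Q$. So $\Pi_{\tilde A,\tilde B}$ is the operator $\Pi_T$ on $\R^n$ with multiplier $m\circ Q^\top$, and it satisfies \eqref{eq:Lr} by Theorem~\ref{thm:sparse}.

Let $\phi$ be a Gaussian on $\R^{n-d}$ and $\phi_t=\phi(\cdot/t)$. Since $A^\top\xi+B^\top\eta\ne0$ almost everywhere, dominated convergence gives
\[
\Pi_{\tilde A,\tilde B}(f\otimes\phi_t,g\otimes\phi_t)(u,tu')\longrightarrow\Pi_{A,B}(f,g)(u)\,\phi(u')^2\qquad(t\to\infty).
\]
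The powers of $t$ on the two sides of \eqref{eq:Lr} agree, and Fatou's lemma proves (i).

(ii) If (A2) fails, there is $\omega\in\R^d$ with $A^\top\omega=B^\top\omega\ne0$. Take $f(u)=g(u)=\exp(-\langle u,u\rangle-\varepsilon^{-2}\langle\omega,u\rangle^2)$, so that $\|f\|_p\|g\|_q\lesssim\varepsilon^{1/r}$. For $|u|\le1$, the vectors $v$ with $|v|\le C$ and $|\langle\omega,u+Av\rangle|\le\varepsilon$ have measure $\gtrsim\varepsilon$. For these $v$, all factors in \eqref{eq:op} are $\gtrsim1$. So $\|\Pi_{A,B}(f,g)\|_r\gtrsim\varepsilon$, and \eqref{eq:Lr} forces $r\ge1$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\emph{Dependence on the dimension.} The constant in \eqref{eq:BR} is one in every dimension. Ours depend on $d$, through the dyadic cubes and the maximal theorem. It is natural to ask for dimension-free bounds with $r<1$ when $K$ is a Riesz kernel and $T$ is a scalar in $[0,1]$. The method of rotations is not available there, because $L^r$ is not normed.

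\emph{Large exponents.} When $T$ or $\Id-T$ is singular we have stated Lebesgue bounds only for $r<2$. The restriction $p_3>2$ comes from the use of the Hilbert--Schmidt norm for the kernel of $h$. We do not know whether Theorem~\ref{thm:sparse} holds without it.

\emph{Endpoints and truncations.} We do not treat the boundary $\sum1/p_i=2$ in Theorem~\ref{thm:optimal}, nor maximal truncations. The latter would make the kernel $H$ depend on the scale, and Lemma~\ref{lem:stable}(iii) controls changes of the two spread kernels only.

\end{document}
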